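\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bn}{\mathbf n}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bV}{\mathbf V}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_\sigma}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}

\title{Global well-posedness and optimality conditions for the control of eutrophication by water recirculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

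\begin{document}
\maketitle

\begin{abstract}
We study the three-dimensional model of Fern\'andez, Mart\'inez and Alvarez-V\'azquez for controlling eutrophication with recirculation pumps. It couples a Smagorinsky flow, a heat equation with radiation and five reacting species, with nonlocal Dirichlet conditions at the injectors. Those authors obtained a state and an optimal control under smallness conditions, and left uniqueness of the state open. Under their regularity hypotheses, with positive diffusion coefficients and no smallness condition, we prove that the state exists on any time interval, is unique, and is a locally Lipschitz function of the control. An optimal control exists whenever the constraints are feasible. It satisfies a first-order optimality system of Fritz John type, which is normal for almost every level of the oxygen bounds. For bounded thermal data the results extend to exponential temperature laws and to general residence times in the pipes, provided that the pipes do not amplify instantaneously. Zero delay is included when the injection profiles do not exceed one.
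\end{abstract}

\section{Introduction: The environmental problem}

When a lake or reservoir receives too many nutrients, algae proliferate near the surface and their remains decompose at depth. The decomposition uses up the oxygen of the bottom layer. One remedy is to pump aerated water from collectors near the surface to injectors near the bottom. One then looks for the cheapest pumping schedule that keeps the oxygen of the bottom layer within prescribed bounds.

Fern\'andez, Mart\'inez and Alvarez-V\'azquez \cite{FMA} formulated this as a state-constrained optimal control problem (see also the journal article \cite{FMAj}; our numbered references are to \cite{FMA}). They had treated the flow alone in \cite{FAM1}, and its coupling with temperature, under further hypotheses on the data, in \cite{FAM2}. Theorem~2 of \cite{FMA} gives a solution of the full state system if five constants, which depend on the velocity, the temperature and the initial concentrations, are smaller than one for all admissible controls. Theorem~3 of \cite{FMA} deduces the existence of an optimal control from the same assumption. Remark~2 there records that uniqueness of the state is not available under the general hypotheses, and an optimality system is mentioned only at a formal level.

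Nonlocal Dirichlet conditions of other kinds have been studied for linear diffusions \cite{AKK} and for a Boussinesq system \cite{AF}, and delayed Robin and Wentzell conditions in \cite{Aig}. Optimality conditions for unsteady non-Newtonian flows were obtained by Wachsmuth and Roub\'i\v cek \cite{WR} in the plane, using boundedness of the velocity gradient. For shear-thickening flows without that regularity, Arada \cite{Ara} obtained them as limits of intermediate optimality conditions. These works do not cover the recirculation system.

We remove the smallness assumption of \cite{FMA} and prove uniqueness and Lipschitz stability of the whole state (Theorems \ref{th:state} and \ref{th:stab}). As a consequence, feasibility is necessary and sufficient for the existence of an optimal control (Theorem \ref{th:opt}). We then prove an optimality system of Fritz John type (Theorem \ref{th:kkt}). If the thermal data are bounded, all of this holds for the exponential temperature laws, which are linearized in \cite{FMA}, and for pipes without instantaneous amplification (hypothesis (B) below). If moreover the injection profiles do not exceed one, the delay may vanish, and we study that limit (Theorem \ref{th:limit}). This case is relevant to the scheme of \cite[Section 5]{FMA}, which uses indicator profiles and a delay of one time step.

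Three observations drive the proofs. First, the response of a collector to an injector is small at high time frequencies, and this replaces smallness of the data. Second, differences of temperatures can be estimated a quarter of a time derivative below the energy norm, which suffices for uniqueness. Third, the stability estimate remains valid for approximate states, and this yields multipliers without differentiating the control-to-state map. We keep the triangular decoupling of the species from \cite{FMA}. We also use Kato's inequality \cite{Kato}, Stampacchia's truncation method \cite{KS}, and Clarke's ideas of exact penalization and calmness \cite{Cla} (see \cite{BC} for state-constrained elliptic problems).

Section 2 sets out the model, Section 3 treats the state equations, Section 4 the existence of optimal controls, and Section 5 the optimality system.

\section{Mathematical formulation of the control problem}

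The model is that of \cite{FMA}, with more general pipes and temperature laws.

\subsection{The physical domain}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with outer normal $\bn$. Its boundary is the disjoint union of the measurable sets $\Gamma_S$ (the surface), $\Gamma_N$ (the walls), $\Gamma_C=\bigcup_{k=1}^NC^k$ and $\Gamma_T=\bigcup_{k=1}^NT^k$. The collectors $C^k$ and injectors $T^k$ are disjoint, nonempty and relatively open. They need not be at positive distance from each other. We fix $T>0$ and write $Q=\Omega\times(0,T)$, $\Sigma_S=\Gamma_S\times(0,T)$, $\Sigma_N=\Gamma_N\times(0,T)$ and
\[
m_ky=\frac1{|C^k|}\int_{C^k}y\,d\gamma,\qquad my=(m_1y,\dots,m_Ny).
\]

The injection profile $\varphi^k$ is the restriction to $\Gamma_T$ of a function $\Phi^k\in W^{1,6}(\Omega)$, $\Phi^k\ge0$, that vanishes on $\Gamma_S\cup\Gamma_C\cup(\Gamma_T\setminus T^k)$. The profiles of \cite{FMA} qualify: take the absolute value of their $H^2$ extensions. So does the indicator of $T^k$, if $T^k$ is at positive distance from $\Gamma_S\cup\Gamma_C\cup(\Gamma_T\setminus T^k)$.

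\subsection{The control variable}

The flow rates belong to $\mathcal H=\{\bg\in H^1(0,T)^N:\bg(0)=0\}$. They prescribe the boundary velocity through
\[
\bze_\bg=\sum_{k=1}^Ng^k(t)\,\bze^k(\mathbf x),
\]
where the $\bze^k\in W^{1,6}(\Omega)^3$ are given divergence-free fields. In \cite{FMA} these are the $H^2$ extensions of the pump profiles constructed in \cite[Lemma 2]{FAM1}.

\subsection{The thermo-hydrodynamic model}

The residence time in pipe $k$ is distributed according to a probability measure $\kappa^k$ on $[0,\infty)$. A transported quantity $y$ satisfies the recirculation condition
\begin{equation}\label{eq:rec}
y=\sum_{k=1}^N\varphi^k\,(\kappa^k*m_ky+b^k)\ \text{ on }\Gamma_T\times(0,T),\qquad
(\kappa*a)(t)=\int_{[0,t]}a(t-r)\,d\kappa(r).
\end{equation}
The term $b=(b^k)$ accounts for the water initially in the pipes. For the initial value $y^0$ it is
\begin{equation}\label{eq:b}
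b^k(t)=\kappa^k\big((t,t+T]\big)\,m_ky^0 .
\end{equation}
The condition of \cite{FMA} corresponds to $d\kappa^k(r)=\rho_\epsilon(r-\epsilon)\,dr$, with $\rho_\epsilon$ a smooth mollifier. A Dirac mass describes plug flow, and the Dirac mass at $0$ describes a pipe without delay.

Let $e(\bv)=\frac12(\nabla\bv+\nabla\bv^t)$ and $\Xi(e)=2\nu e+2\nu_{tur}|e|e$. The velocity solves
\begin{equation}\label{eq:v}
\left\{\begin{aligned}
&\partial_t\bv+\nabla\bv\,\bv-\operatorname{div}\Xi(e(\bv))+\nabla p=\alpha^0(\theta-\theta^r)\mathbf a_g,\quad \nabla\cdot\bv=0\quad\text{in }Q,\\
&\bv=\bze_\bg\ \text{ on }\partial\Omega\times(0,T),\qquad \bv(0)=\bv^0 .
\end{aligned}\right.
\end{equation}
Here $\alpha^0$ and $\mathbf a_g$ are constant, and $\theta^r$ is a reference temperature ($\theta^r=\theta^0$ in \cite{FMA}). The temperature satisfies \eqref{eq:rec}--\eqref{eq:b} and
\begin{equation}\label{eq:theta}
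\left\{\begin{aligned}
&\partial_t\theta+\bv\cdot\nabla\theta-K\Delta\theta=0\ \text{ in }Q,\qquad\theta(0)=\theta^0,\\
&K\partial_\bn\theta+\beta(\theta)=0\ \text{ on }(\partial\Omega\setminus\Gamma_T)\times(0,T),
\end{aligned}\right.
\end{equation}
with the nondecreasing heat exchange law
\begin{equation}\label{eq:beta}
\beta(y)=1_{\Gamma_N}b_1^N(y-\theta_N)+1_{\Gamma_S}\big[b_1^S(y-\theta_S)+b_2^S(|y|^3y-T_r^4)\big].
\end{equation}
The constants satisfy $\nu,\nu_{tur},K,b_2^S>0$ and $b_1^N,b_1^S\ge0$.

\subsection{The eutrophication model}

The concentrations $u^1,\dots,u^5$ of nutrient, phytoplankton, zooplankton, detritus and oxygen satisfy \eqref{eq:rec}--\eqref{eq:b} and
\begin{equation}\label{eq:u}
\left\{\begin{aligned}
&\partial_tu^i+\bv\cdot\nabla u^i-\mu^i\Delta u^i=A^i(\theta,\bu)\ \text{ in }Q,\qquad u^i(0)=u^{0,i},\\
&\partial_\bn u^i=0\ \text{ on }(\partial\Omega\setminus\Gamma_T)\times(0,T).
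\end{aligned}\right.
\end{equation}
With $\psi_N(r)=r/(K_N+|r|)$ and $\psi_F(r)=r/(K_F+|r|)$, the reaction term is
\begin{equation}\label{eq:A}
\mathbf A(\theta,\bu)=\begin{bmatrix}
-C_{nc}\big(L\psi_N(u^1)u^2-K_ru^2-K_{rd}Du^4\big)\\
L\psi_N(u^1)u^2-(K_r+K_{mf})u^2-K_z\psi_F(u^2)u^3\\
C_{fz}K_z\psi_F(u^2)u^3-K_{mz}u^3\\
K_{mf}u^2+K_{mz}u^3-K_{rd}Du^4\\
C_{oc}\big(L\psi_N(u^1)u^2-K_ru^2-K_{rd}Du^4\big)
\end{bmatrix}.
\end{equation}
Here $\mu^i,K_N,K_F>0$ and the other constants are nonnegative. The temperature enters through
\[
D=\mathsf D(\theta-\theta^r),\qquad L=\ell(\mathbf x,t)\,\mathsf L(\theta-\theta^r),\qquad \mathsf D,\mathsf L\in C^1(\R),\quad \ell\in L^\infty(Q).
\]
In the physical model $\mathsf D$ and $\mathsf L$ are exponentials. In the analysis of \cite{FMA} they are affine.

\subsection{The optimal control problem}

Fix $\Omega_C\subset\Omega$ of positive measure, a constant $c_0>0$ and bounds $\lambda^m<\lambda^M$. Let $\langle y\rangle$ be the mean of $y$ over $\Omega_C$, and put
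\[
J(\bg)=\tfrac12\|\bg\|_{H^1(0,T)}^2,\qquad \Uad=\{\bg\in\mathcal H:\|g^k\|_{H^1(0,T)}\le c_0,\ k=1,\dots,N\}.
\]
The problem is
\[
(\mathcal P)\qquad\min\big\{J(\bg):\ \bg\in\Uad,\ \ \lambda^m\le\langle u^5(t)\rangle\le\lambda^M\ \ \forall t\in[0,T]\big\}.
\]

\section{Mathematical analysis of the state equations}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, $\|\cdot\|_p$ for the $L^p$ norm, and $L^p(Y)$ for $L^p(0,T;Y)$. We use the spaces
\begin{gather*}
V=\{\eta\in H^1(\Omega):\eta=0\text{ on }\Gamma_T\},\qquad V_C=\{\eta\in H^1(\Omega):\eta=0\text{ on }\partial\Omega\setminus\Gamma_C\},\\
\bV_p=\{\bz\in W_0^{1,p}(\Omega)^3:\nabla\cdot\bz=0\},\\
\mathbf W=L^\infty(W^{1,3}(\Omega)^3)\cap H^1(0,T;L^2(\Omega)^3),\qquad \E=L^2(H^1(\Omega))\cap C([0,T];L^2(\Omega)).
\end{gather*}
Throughout the paper we assume
\[
\begin{gathered}
\bv^0\in\bV_3,\quad\theta^0,u^{0,i}\in H^1(\Omega),\quad\theta^r\in L^2(\Omega),\\
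\theta_N\in L^2(\Sigma_N),\quad\theta_S\in L^2(\Sigma_S),\quad T_r\in L^5(\Sigma_S),
\end{gathered}
\]
together with one of the following hypotheses:
\begin{itemize}
\item[(A)] Each $\kappa^k$ has a square integrable density, and $\mathsf D'$, $\mathsf L'$ are bounded.
\item[(B)] The data $\theta^0,\theta^r,\theta_N,\theta_S,T_r$ are bounded, and for each $k$ either $\|\varphi^k\|_\infty\le1$ or $\|\varphi^k\|_\infty\,\kappa^k(\{0\})<1$.
\end{itemize}
The setting of \cite{FMA}, without its smallness conditions, falls under (A).

The six scalar equations are instances of one generic problem. Its coefficients are $\mu>0$, a potential $c\in L^\infty(L^2)$, and a divergence-free $\bv\in L^\infty(W^{1,3})$ with $\bv\cdot\bn$ bounded. We let $M$ bound these three norms and put
\[
\mathfrak a(y,\eta)=\mu(\nabla y,\nabla\eta)+(\bv\cdot\nabla y-cy,\eta).
\]
Let $\beta$ be either $0$ or \eqref{eq:beta}. Given $y^0\in L^2(\Omega)$, $f\in L^2(V')$ and any $b\in H^{1/4}(0,T)^N$, the \emph{generic problem} asks for $y\in\E$, with $y\in L^5(\Sigma_S)$ if $\beta\ne0$, such that $y(0)=y^0$, \eqref{eq:rec} holds, and
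\begin{equation}\label{eq:gen}
\frac d{dt}(y,\eta)+\mathfrak a(y,\eta)+\int_{\partial\Omega}\beta(y)\eta\,d\gamma=\langle f,\eta\rangle\quad\text{in }\mathcal D'(0,T),\quad\forall\eta\in V\cap L^\infty(\Omega).
\end{equation}
The functions \eqref{eq:b} have bounded variation, so they belong to $H^{1/4}(0,T)$.

\begin{definition}[Solution of the state system]\label{def:sol}
A state for $\bg\in\mathcal H$ is a triple $(\bv,\theta,\bu)\in\mathbf W\times\E\times\E^5$ with the following properties.
\begin{itemize}
\item $\bv-\bze_\bg\in L^\infty(\bV_3)$, $\bv(0)=\bv^0$ and, for $\mathbf F=\alpha^0(\theta-\theta^r)\mathbf a_g$ and a.e.\ $t$,
\begin{equation}\label{eq:vweak}
(\partial_t\bv+\nabla\bv\,\bv,\bet)+(\Xi(e(\bv)),e(\bet))=(\mathbf F,\bet)\qquad\forall\bet\in\bV_3 .
\end{equation}
\item $\theta$ solves the generic problem with $\mu=K$, $c=0$, $f=0$, $y^0=\theta^0$, \eqref{eq:b} and \eqref{eq:beta}.
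\item $u^i$ solves it with $\mu=\mu^i$, $c=0$, $f=A^i(\theta,\bu)$, $y^0=u^{0,i}$, \eqref{eq:b} and $\beta=0$.
\end{itemize}
\end{definition}

\begin{remark}
In the setting of \cite{FMA} these are the variational formulations used there, written without subtracting extensions of the boundary values. Time derivatives act on the corresponding test spaces. That paper also requires $\bv\in C([0,T];W^{1,3})$. We do not use this property; in that setting it follows from \cite[Theorem 8]{FAM1}, since $\mathbf F\in L^2(Q)^3$.
\end{remark}

For $\sigma\ge1$ let $\|y\|_{L^p_\sigma(Y)}$ be the $L^p$ norm of $e^{-\sigma t}\|y(t)\|_Y$ over the interval where $y$ is defined. For $s\in\mathbb C$ with $\re s\ge1$ set
\[
|y|_s^2=\|\nabla y\|^2+|s|\,\|y\|^2,\qquad \tn y^2=\int e^{-2\sigma t}|y(t)|_\sigma^2\,dt,\qquad\|y\|_X=\|y\|_3+\|y\|_{L^2(\partial\Omega)} .
\]
A hat denotes the Laplace transform in time. Constants $C$ may depend on $M$ and on the fixed data, but not on $\sigma$. Those that may depend on $\sigma$ are written $C_\sigma$. ``Large $\sigma$'' means larger than such a constant $C$.

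The Sobolev, interpolation and multiplicative trace inequalities give
\begin{equation}\label{eq:X}
\|y\|_X\le C\big(\|y\|_{H^{1/2}(\Omega)}+\|y\|_{L^2(\partial\Omega)}\big)\le C|s|^{-1/4}|y|_s .
\end{equation}
Since $(\bv\cdot\nabla y,\eta)=-(y,\bv\cdot\nabla\eta)+\int_{\partial\Omega}(\bv\cdot\bn)y\eta\,d\gamma$, we also have
\begin{equation}\label{eq:low}
|(\bv\cdot\nabla y-cy,\eta)|\le C\|y\|_X\|\eta\|_{H^1}.
\end{equation}
Hence $\sigma\|y\|^2+\mathfrak a(y,y)\ge C^{-1}|y|_\sigma^2$ for large $\sigma$. Finally, by \cite{Ryc} a bounded Lipschitz domain has one extension operator that is bounded from $H^j(\Omega)$ to $H^j(\R^3)$ for $j=-1,0,1$. The corresponding facts in $\R^3$ therefore yield
\begin{equation}\label{eq:interp}
\|y\|^2\le C\|y\|_{H^1}\|y\|_{H^{-1}},\qquad L^2(H^1)\cap H^1(0,T;H^{-1})\hookrightarrow\E .
\end{equation}

The first lemma is the high-frequency estimate for the collectors.

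\begin{lemma}\label{lem:mean}
There is a bounded nonincreasing function $\omega$ on $[1,\infty)$, tending to $0$ at infinity, with the following property. Let $\re s\ge1$, $r\ge0$ and $y\in H^1(\Omega;\mathbb C)$ satisfy
\begin{equation}\label{eq:res}
|s(y,\eta)+\mu(\nabla y,\nabla\eta)|\le r\|\eta\|_{H^1}
\end{equation}
for all $\eta\in H_0^1(\Omega)$. Then $|y|_s\le C(r+\|y\|_{H^1})$. If \eqref{eq:res} holds for all $\eta\in V_C$, then
\[
|s|^{1/4}|my|\le Cr+\omega(|s|)\|y\|_{H^1}.
\]
\end{lemma}

\begin{proof}
We have $|s|\,\|y\|_{H^{-1}}\le r+\mu\|y\|_{H^1}$, so \eqref{eq:interp} gives the first claim. With \eqref{eq:X} it gives $|s|^{1/4}|my|\le C(r+\|y\|_{H^1})$ for all $s$.

Given $\delta\in(0,1)$, choose a Lipschitz function $\chi:\overline\Omega\to[0,1]$ that vanishes on $\partial\Omega\setminus C^k$ and has $\|1-\chi\|_{L^2(C^k)}\le\delta$. This is possible because $C^k$ is relatively open. Take $\eta=\chi^2y$ in \eqref{eq:res}. The number $(\nabla y,\nabla(\chi^2y))$ differs from $\|\nabla(\chi y)\|^2$ by at most $C_\delta\|y\|\|y\|_{H^1}$. Also $\|\chi^2y\|_{H^1}\le2|\chi y|_s$ once $|s|^{1/2}\ge1+\|\nabla\chi\|_\infty$. As $\re s>0$, we obtain for such $s$
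\[
|\chi y|_s^2\le Cr|\chi y|_s+C_\delta|s|^{-1/2}|y|_s^2 .
\]
Splitting $y=\chi y+(1-\chi)y$ and using \eqref{eq:X},
\[
|s|^{1/4}|m_ky|\le C|\chi y|_s+C\delta|y|_s\le Cr+\big(C_\delta|s|^{-1/4}+C\delta\big)\big(r+\|y\|_{H^1}\big).
\]
Since $C$ does not depend on $\delta$, the lemma follows.
\end{proof}

For $\phi\in W^{1,6}(\Omega)$ let $P_s\phi\in\phi+V$ solve $s(y,\eta)+\mu(\nabla y,\nabla\eta)=0$ for all $\eta\in V$. It depends holomorphically on $s$. Let $d$ be the distance to $\partial\Omega$. The function $\phi\,(1-|s|^{1/2}d)^+$ has the same trace as $\phi$, and $|\{d<r\}|\le Cr$. So the Lax--Milgram estimate gives
\begin{equation}\label{eq:Ps}
|P_s\phi|_s\le C\big|\phi\,(1-|s|^{1/2}d)^+\big|_s\le C\|\phi\|_{W^{1,6}}|s|^{1/4}.
\end{equation}
Let $H_\sigma$ be the Hilbert space of those $a\in L^2_\sigma(0,\infty)^N$ for which
\[
\|a\|_{H_\sigma}^2=\frac1{2\pi}\int_{\re s=\sigma}|s|^{1/2}|\hat a(s)|^2\,|ds|<\infty .
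\]
Componentwise convolution with $\kappa=(\kappa^k)$ has norm at most one in $H_\sigma$ and in $L^2_\sigma$. Extension by zero maps $H^{1/4}(0,T)^N$ continuously into $H_\sigma$.

\begin{lemma}\label{lem:ext}
There is a linear map $a\mapsto Ea$ on $H_\sigma$ such that $Ea=\sum_k\varphi^ka^k$ on $\Gamma_T$, $Ea=0$ on $\Gamma_S$, $Ea(0)=0$, and
\[
\tn{Ea}+\|\partial_tEa\|_{L^2_\sigma(V')}\le C\|a\|_{H_\sigma}.
\]
\end{lemma}

\begin{proof}
Define $\widehat{Ea}(s)=\sum_k\hat a^k(s)\,\Phi^kP_s1$. Multiplication by $\Phi^k$ is bounded in $L^2(\Omega)$ and in $H^1(\Omega)$, and it preserves $V$. By \eqref{eq:Ps}, $|\Phi^kP_s1|_s\le C|s|^{1/4}$ and, for $\eta\in V$,
\[
|s(\Phi^kP_s1,\eta)|=\mu|(\nabla P_s1,\nabla(\Phi^k\eta))|\le C|s|^{1/4}\|\eta\|_{H^1}.
\]
Plancherel's theorem gives the estimate on the whole time axis. By the Paley--Wiener theorem $Ea$ vanishes for $t<0$, and by \eqref{eq:interp} it is continuous in $L^2(\Omega)$.
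\end{proof}

The next lemma is an estimate below the energy norm. For $F_0=F_1=0$ it is a comparison principle.

\begin{lemma}\label{lem:comp}
Let $w\in\E$ satisfy $w(0)\le0$, $w\le\sum_k\varphi^k\,\kappa^k*m_kw$ on $\Gamma_T$, and
\[
\frac d{dt}(w,\eta)+\mathfrak a(w,\eta)=\int_\Omega f_0\eta\,d\mathbf x+\int_{\partial\Omega}f_1\eta\,d\gamma\qquad\forall\eta\in V\cap L^\infty(\Omega),
\]
with $f_0,f_1$ integrable in space and time. Let $F_0,F_1\ge0$ be such that $f_0\le F_0$ and $f_1\le F_1$ wherever $w>0$. Then, for large $\sigma$,
\[
\|w^+\|_{L^2_\sigma(L^3)}\le C\Big(\|F_0\|_{L^{4/3}_\sigma(L^{6/5}(\Omega))}+\|F_1\|_{L^{4/3}_\sigma(L^{4/3}(\partial\Omega))}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. It then bounds the norm in $L^{4/3}_\sigma(V')$ of the functional $F$ defined by $F_0$ and $F_1$. On $(0,T)$ put $W=w^+$, $\widetilde F=cW-\bv\cdot\nabla W$ and $a=\kappa*mW$. Extend all these functions by zero. Then $W\le\sum_k\varphi^ka^k$ on $\Gamma_T$, and Kato's inequality holds:
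\begin{equation}\label{eq:kato}
\frac d{dt}(W,\eta)+\mu(\nabla W,\nabla\eta)\le\langle F+\widetilde F,\eta\rangle\quad\text{in }\mathcal D'(-\infty,T),\qquad 0\le\eta\in V.
\end{equation}
To see this, let $j$ be smooth and convex, with $j=0$ on $(-\infty,0]$, $0\le j'\le1$ and $j''$ bounded. Mollify the equation in time and test it with $\eta$ times $j'$ of the mollified $w$, for bounded $\eta\ge0$. This test function lies in $V\cap L^\infty$. Drop the nonnegative term containing $j''$, remove the mollification, and let $j'\to1_{(0,\infty)}$. No term appears at $t=0$ because $W(0)=0$. Unbounded $\eta$ follow by truncation.

Let a subscript $\delta$ denote convolution in time with a nonnegative mollifier supported in $(0,\delta)$. Define $Z$ by
\[
\hat Z(s)=\sum_k\hat a^k_\delta(s)\,P_s\Phi^k+z_s,
\]
where $z_s\in V$ solves $s(z_s,\eta)+\mu(\nabla z_s,\nabla\eta)=\langle(F_\delta+\widetilde F_\delta)^\wedge(s),\eta\rangle$ for all $\eta\in V$. Thus $|z_s|_s\le C\|(F_\delta+\widetilde F_\delta)^\wedge(s)\|_{V'}$. The function $Z$ is smooth in time with values in $H^1(\Omega)$ and vanishes for $t\le0$. It equals $\sum_k\varphi^ka_\delta^k$ on $\Gamma_T$ and satisfies the mollified form of \eqref{eq:kato} with equality. Testing with $(W_\delta-Z)^+\in V$ gives $0\le W_\delta\le Z$ on $(0,T)$.

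Set
\[
I=\|F\|_{L^{4/3}_\sigma(V')}+\sigma^{-1/4}\|\widetilde F\|_{L^2_\sigma(V')}.
\]
By the Sobolev embedding $L^{4/3}(\R;V')\subset\dot H^{-1/4}(\R;V')$, the $L^2$ norm of $|s|^{-1/4}|z_s|_s$ on the line $\re s=\sigma$ is at most $CI$. By Lemma \ref{lem:mean} and \eqref{eq:Ps}, $|mP_s\Phi^k|\le C\omega(\sigma)$ on that line. We apply Plancherel's theorem to $Z$ in $H^{1/2}(\Omega)$ and in $L^2(\partial\Omega)$, use \eqref{eq:X} and \eqref{eq:Ps}, and let $\delta\to0$. This gives
\[
\|W\|_{L^2_\sigma(X)}\le C\|a\|_{L^2_\sigma}+CI,\qquad\|a\|_{L^2_\sigma}\le\|mW\|_{L^2_\sigma}\le C\omega(\sigma)\|a\|_{L^2_\sigma}+CI .
\]
For large $\sigma$ it follows that $\|W\|_{L^2_\sigma(X)}\le CI$. By \eqref{eq:low}, $\|\widetilde F\|_{V'}\le C\|W\|_X$, so the second term of $I$ can be absorbed.
\end{proof}

We can now solve the generic problem.

\begin{lemma}\label{lem:gen}
The generic problem has a unique solution. It satisfies $my\in H^{1/4}(0,T)^N$, and $\|y\|_\E$ is bounded in terms of $M$ and the norms of the data. For two solutions with the same $\bv,c,\beta$ and for large $\sigma$,
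\begin{equation}\label{eq:energy}
\tn{y_1-y_2}\le C\|f_1-f_2\|_{L^2_\sigma(V')}+C_\sigma\big(\|y_1^0-y_2^0\|+\|b_1-b_2\|_{H^{1/4}(0,T)}\big).
\end{equation}
The same bound, multiplied by $C_\sigma$, holds for $\|y_1-y_2\|_\E$.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:comp} applied to $\pm(y_1-y_2)$, since $\beta$ is nondecreasing. For existence, extend $\bv,c,f,b,\theta_N,\theta_S,T_r$ by zero to $t>T$.

First prescribe $y=\sum_k\varphi^ka^k$ on $\Gamma_T$, with $a\in H_\sigma$, and write $y=Ea+\xi$. Since $Ea=0$ on $\Gamma_S$, the function $\xi$ must take values in $V$ and solve \eqref{eq:gen} with $\xi(0)=y^0$ and a modified source. The modification is linear in $a$, and by Lemma \ref{lem:ext} its norm in $L^2_\sigma(V')$ is at most $C\|a\|_{H_\sigma}$. After multiplication by $e^{-\sigma t}$ this is a coercive monotone parabolic problem. The Galerkin--Minty method \cite[Chapter 2, Section 1]{Lio} gives a unique solution on every bounded interval, with the energy identity for solutions and their differences. That identity yields
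\begin{equation}\label{eq:loc}
\tn y\le C\big(\|a\|_{H_\sigma}+\|f\|_{L^2_\sigma(V')}+\|y^0\|\big)+C_\beta,
\end{equation}
where $C_\beta$ depends on the norms of $\theta_N,\theta_S,T_r$. By monotonicity, \eqref{eq:loc} holds for differences with $C_\beta=0$.

Next we estimate $my$. For $\eta\in V_C$ the term with $\beta$ is absent from \eqref{eq:gen}. Let $y_C$ and $y_D$ be the variational solutions of $\partial_ty=\mu\Delta y$, $y(0)=y^0$, in $V_C$ and in $H_0^1(\Omega)$ respectively. Then $\tn{y_C}+\tn{y_D}\le C\|y^0\|$. The second part of Lemma \ref{lem:mean} applies to $\hat y-\hat y_C$, with $r$ the $V'$ norm of the transform of $f+cy-\bv\cdot\nabla y$. The first part applies to $\hat y_C-\hat y_D$ with $r=0$, and gives
\[
|s|^{1/4}|m\hat y_C|=|s|^{1/4}|m(\hat y_C-\hat y_D)|\le C\|\hat y_C-\hat y_D\|_{H^1}.
\]
Integrating over $\re s=\sigma$ and using \eqref{eq:X} and \eqref{eq:low}, we find
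\begin{equation}\label{eq:gain}
\|my\|_{H_\sigma}\le C\big(\omega(\sigma)+\sigma^{-1/4}\big)\tn y+C\big(\|f\|_{L^2_\sigma(V')}+\|y^0\|\big).
\end{equation}
This argument is linear, so \eqref{eq:gain} also holds for differences.

By \eqref{eq:loc} and \eqref{eq:gain}, the map $a\mapsto\kappa*my+b$ is a contraction of $H_\sigma$ for large $\sigma$. Its fixed point gives the solution. The same two inequalities bound $\tn y$ and prove \eqref{eq:energy}. The equation then bounds $\partial_ty$ in $L^2(H^{-1})$, and \eqref{eq:interp} gives the statements in $\E$.
\end{proof}

The reaction terms require more integrability than $\E$ provides.

\begin{lemma}\label{lem:int}
If $\beta=0$, the solution of the generic problem satisfies
\begin{align}
\|y\|_{L^\infty(Q)}&\le C\big(\|y^0\|_\infty+\|b\|_\infty+\|f\|_{L^\infty(L^2)}\big),\label{eq:i1}\\
\|y\|_{L^\infty(L^6)}&\le C\big(\|y^0\|_6+\|b\|_\infty+\|f\|_{L^\infty(L^2)}\big),\label{eq:i2}\\
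\|y\|_{L^\infty(L^3)}&\le C\big(\|y^0\|_6+\|b\|_\infty+\|f\|_{L^\infty(L^{3/2})}\big).\label{eq:i3}
\end{align}
\end{lemma}

\begin{proof}
Let $B\in(0,\infty)$ be the sum of the three norms in \eqref{eq:i1}. Put $\Phi=\sum_k\Phi^k$ and $f_*=(2+2\|\Phi\|_\infty)|c|+|f|/B$. Let $R\in L^2(V)\cap\E$, $R(0)=0$, solve
\[
\frac d{dt}(R,\eta)+(\sigma R+\bv\cdot\nabla R,\eta)+\mu(\nabla R,\nabla\eta)=(f_*-2\bv\cdot\nabla\Phi,\eta)-2\mu(\nabla\Phi,\nabla\eta)\quad\forall\eta\in V.
\]
For $j\ge0$ let $R_j=(R-j)^+$ and $S(j)=\sup_t|\{R(t)>j\}|$. Since $f_*-2\bv\cdot\nabla\Phi$ is bounded in $L^\infty(L^2)$ and $\nabla\Phi\in L^6$, testing with $R_j$ gives
\[
\frac d{dt}\|R_j\|^2+C^{-1}|R_j|_\sigma^2\le CS(j)^{2/3}.
\]
Moreover
\[
\|R_j\|^2\le\min\{CS(j)^{2/3},\sigma^{-1}\}\,|R_j|_\sigma^2\le CS(j)^{1/2}\sigma^{-1/4}|R_j|_\sigma^2 .
\]
Hence $(j'-j)^2S(j')\le\sup_t\|R_j\|^2\le C\sigma^{-1/4}S(j)^{7/6}$ for $j'>j$. Because $7/6>1$, Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS} gives $S(C\sigma^{-1/8})=0$. The same argument applies to $-R$. We fix $\sigma$ so that $|R|\le1/2$.

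Let $Y=e^{\sigma t}(1+2\Phi+R)$ and $w=\pm y-2BY$. Then $w(0)\le0$, and $w$ satisfies the equation of Lemma \ref{lem:comp} with $f_1=0$ and
\[
f_0=\pm f-2B\big[e^{\sigma t}(\sigma(1+2\Phi)+f_*)-cY\big]\le0 .
\]
As $\Phi=0$ on $\Gamma_C$, we have $m_kY\le\frac32e^{\sigma t}$. So on $\Gamma_T$
\[
w-\sum_k\varphi^k\,\kappa^k*m_kw\le\sum_k\varphi^k\big(B+3Be^{\sigma t}-4Be^{\sigma t}\big)\le0 .
\]
Lemma \ref{lem:comp} gives $w\le0$, which proves \eqref{eq:i1}.

For $b=0$ and $f=0$, the maps $y^0\mapsto y(t)$ are thus uniformly bounded in $L^\infty$, and in $L^2$ by Lemma \ref{lem:gen}. The Riesz--Thorin theorem, linearity and \eqref{eq:i1} give \eqref{eq:i2}.

For \eqref{eq:i3} we may now assume $y^0=0$, $b=0$ and $\|f\|_{L^\infty(L^{3/2})}=1$. For $j>0$ we have $\|f1_{|f|\le j}\|_2\le j^{1/4}$ and $\|f1_{|f|>j}\|_{6/5}\le j^{-1/4}$. Apply \eqref{eq:i1} to the first part and Lemma \ref{lem:gen} to the second. By Chebyshev's inequality, $|\{|y(t)|>Cj^{1/4}\}|\le C/j$. So $y(t)$ is uniformly bounded in weak $L^4$, and hence in $L^3(\Omega)$.
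\end{proof}

So far the constants depend on the size of $\bv$, which in turn depends on $\theta$. The following bound breaks this circle.

\begin{lemma}\label{lem:apriori}
Let $\bv\in\mathbf W$ be divergence-free and equal to $\bze_\bg$ on $\partial\Omega$, and let $\theta$ be the corresponding temperature. Then $\|\theta\|_{L^\infty(L^2)}\le C_0$, and under (B) also $\|\theta\|_{L^\infty(Q)}\le C_0$. The constant $C_0$ depends on the data and on a bound for $\|\bg\|_\infty$, but not otherwise on $\bv$.
\end{lemma}

\begin{proof}
Assume (B). Let $B$ exceed the supremum norms of $\theta^0,\theta_N,\theta_S,T_r$, let $\tau\ge0$, and put $w=\pm\theta-Be^{\tau t}$. In Lemma \ref{lem:comp} we have $f_0\le0$, and $f_1=\mp\beta(\theta)\le0$ where $w>0$. So $w\le0$, provided that for each $k$
\begin{equation}\label{eq:super}
\|\varphi^k\|_\infty\Big(|b^k(t)|+Be^{\tau t}\int_{[0,t]}e^{-\tau r}\,d\kappa^k(r)\Big)\le Be^{\tau t}.
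\end{equation}
If $\|\varphi^k\|_\infty\le1$, this holds for every $\tau\ge0$, because $|b^k(t)|\le B\kappa^k((t,\infty))$. If $\|\varphi^k\|_\infty\kappa^k(\{0\})<1$, choose $\tau$ with $\|\varphi^k\|_\infty\int e^{-\tau r}d\kappa^k<1$ and then enlarge $B$.

Assume (A). Let $\theta_*$ solve \eqref{eq:theta} with $\theta_*=0$ on $\Gamma_T$. Since $(\bv\cdot\nabla\theta_*,\theta_*)=\frac12\int_{\partial\Omega}(\bze_\bg\cdot\bn)\theta_*^2\,d\gamma$, the energy identity bounds $\|\theta_*\|_\E$ in terms of the data and $\|\bg\|_\infty$ only. By the Cauchy--Schwarz inequality the same is true of $\|\kappa^k*m_k\theta_*\|_\infty$. Put $w=\pm(\theta-\theta_*)-Be^{\tau t}$. By monotonicity of $\beta$, Lemma \ref{lem:comp} gives $w\le0$ if \eqref{eq:super} holds with $b^k+\kappa^k*m_k\theta_*$ in place of $b^k$. As $\kappa^k(\{0\})=0$, we can choose $\tau$ and $B$ as before.
\end{proof}

We turn to the flow. For $\bh\in\mathcal H$ put $[\bh]=\min\{\|\bh\|_{H^1},\|\bh\|_\infty^{1/2}\}$. For $r\in L^2(\bV_2')$ define the seminorm
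\[
\|r\|_{*,\bv}=\inf\Big\{\|\mathbf f\|_{L^1(L^2)}+\big\|(1+|e(\bv)|)^{-1/2}\mathbf S\big\|_{L^2(Q)}\Big\}.
\]
The infimum is over all vector fields $\mathbf f$ and matrix fields $\mathbf S$ in $L^2(Q)$ with $\langle r,\bet\rangle=(\mathbf f,\bet)+(\mathbf S,e(\bet))$ for $\bet\in\bV_2$. By Korn's inequality, $\|r\|_{*,\bv}\le C\|r\|_{L^2(\bV_2')}$ uniformly in $\bv$. The existence part of the next lemma follows the Galerkin argument of \cite{FAM1}; we include it because our hypotheses are weaker.

\begin{lemma}\label{lem:flow}
For $\bg\in\mathcal H$ and $\mathbf F\in L^2(Q)^3$ there is a unique $\bv\in\mathbf W$ with $\bv-\bze_\bg\in L^\infty(\bV_3)$, $\bv(0)=\bv^0$ and \eqref{eq:vweak}. It is bounded in $\mathbf W$ when $(\bg,\mathbf F)$ is bounded.

Let $\tilde\bv\in\mathbf W$ satisfy the same conditions for the control $\tilde\bg$ and the right side $\tilde{\mathbf F}+r$, with $\tilde{\mathbf F}\in L^2(Q)^3$ and $r\in L^2(\bV_2')$. Suppose that $M$ bounds both controls in $\mathcal H$ and both velocities in $\mathbf W$. Then, for large $\sigma$, the norms of $\tilde\bv-\bv$ in $L^\infty_\sigma(L^2)$, $L^2_\sigma(H^1)$ and $L^4_\sigma(L^3)$ are at most
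\begin{equation}\label{eq:flow}
C\sigma^{-1/2}\|\tilde{\mathbf F}-\mathbf F\|_{L^2_\sigma(L^2)}+C_\sigma\big([\tilde\bg-\bg]+\|r\|_{*,\tilde\bv}\big).
\end{equation}
\end{lemma}

\begin{proof}
Take Galerkin subspaces of $\bV_3$ containing $\bv^0$, and write $\bv_n=\bz_n+\bze_\bg$. We have
\[
|(\nabla\bv_n\,\bv_n,\bz_n)|=|(\nabla\bze_\bg\,\bv_n,\bz_n)|\le C(1+\|e(\bz_n)\|_3)\|\bz_n\| .
\]
So testing with $\bz_n$ and using Korn's inequality bounds $\bz_n$ in $L^\infty(L^2)\cap L^3(\bV_3)$. Let $\Theta_n=1+\nu\|e(\bv_n)\|^2+\frac23\nu_{tur}\|e(\bv_n)\|_3^3$. Then $\|\nabla\bv_n\,\bv_n\|^2\le\|\nabla\bv_n\|_3^2\|\bv_n\|_6^2\le C\Theta_n^{4/3}$. Testing with $\partial_t\bz_n$ gives
\[
\tfrac12\|\partial_t\bz_n\|^2+\Theta_n'\le C\big(\|\mathbf F\|^2+|\bg'|^2\big)+C\big(|\bg'|+\Theta_n^{1/3}\big)\Theta_n .
\]
As $\Theta_n^{1/3}$ is bounded in $L^1(0,T)$, Gronwall's lemma bounds $\bv_n$ in $\mathbf W$. A subsequence converges weakly-$*$ in $\mathbf W$ and strongly in $C([0,T];L^6)$, so the convective terms converge weakly in $L^2(Q)$. Let $\Xi^*$ be the weak limit of $\Xi(e(\bv_n))$ in $L^{3/2}(Q)$. The Galerkin and limit equations show that $\int_Q\Xi(e(\bv_n)):e(\bv_n)\to\int_Q\Xi^*:e(\bv)$. Minty's argument gives $\Xi^*=\Xi(e(\bv))$.

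For the estimate, which includes uniqueness, put $\bh=\tilde\bg-\bg$, $\bz=\tilde\bv-\bv-\bze_\bh$ and $\chi=1+|e(\bv)|+|e(\tilde\bv)|$. The difference $\Xi(e(\tilde\bv))-\Xi(e(\bv))$ has modulus at most $C\chi|e(\tilde\bv-\bv)|$, and its product with $e(\tilde\bv-\bv)$ is at least $C^{-1}\chi|e(\tilde\bv-\bv)|^2$. Therefore
\[
\big(\Xi(e(\tilde\bv))-\Xi(e(\bv)),e(\bz)\big)\ge C^{-1}\|\chi^{1/2}e(\bz)\|^2-C|\bh|^2 .
\]
The difference of the convective terms, tested with $\bz$, is at most $C\|\tilde\bv-\bv\|_{H^1}\|\bz\|_3$ in modulus. For any representation $(\mathbf f,\mathbf S)$ of $r$ we get
\[
\frac d{dt}\|\bz\|^2+C^{-1}\|\bz\|_{H^1}^2\le C\big(\|\bz\|^2+|\bh|^2+\|\chi^{-1/2}\mathbf S\|^2\big)+2(\tilde{\mathbf F}-\mathbf F+\mathbf f-\partial_t\bze_\bh,\bz).
\]
Multiply by $e^{-2\sigma t}$ and integrate. Young's inequality gives \eqref{eq:flow} for the first two norms, with $\|\bh\|_{H^1}$ in place of $[\bh]$. Alternatively, integrate the term with $\partial_t\bze_\bh$ by parts in time. Since $\bz$ is bounded in $H^1(0,T;L^2)$, this term is at most $C_\sigma\|\bh\|_\infty$, and we obtain the bound with $\|\bh\|_\infty^{1/2}$. The third norm follows by interpolation.
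\end{proof}

We now come to the main result on the state equations.

\begin{theorem}[Existence and uniqueness of the state]\label{th:state}
Assume (A) or (B). For every $T>0$ and every $\bg\in\mathcal H$ there is exactly one state $(\bv,\theta,\bu)$. When $\bg$ ranges over a bounded subset of $\mathcal H$, the states are bounded in $\mathbf W\times\E\times\E^5$, $\bu$ is bounded in $L^\infty(L^3)^5$, and $u^2,u^3,u^4$ are bounded in $L^\infty(L^6)$.
\end{theorem}

\begin{proof}
\emph{Velocity and temperature.} Let $\mathcal B=\{\theta^*:\|\theta^*\|_{L^\infty(L^2)}\le C_0\}$, with $C_0$ from Lemma \ref{lem:apriori}. This set is closed in $L^2(Q)$. Given $\theta^*\in\mathcal B$, Lemma \ref{lem:flow} provides $\bv$ for the force $\alpha^0(\theta^*-\theta^r)\mathbf a_g$, and Lemma \ref{lem:gen} then provides $\theta$. We have $\theta\in\mathcal B$, and $\|\bv\|_{\mathbf W}+\|\theta\|_\E$ is bounded independently of $\theta^*$.

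Consider two elements $\theta_1^*,\theta_2^*$. Lemma \ref{lem:comp} applies to $\pm(\theta_1-\theta_2)$ with drift $\bv_1$, $F_0=|\bv_1-\bv_2||\nabla\theta_2|$ and $F_1=0$. H\"older's inequality and \eqref{eq:flow} give
\begin{equation}\label{eq:contr}
\|\theta_1-\theta_2\|_{L^2_\sigma(L^3)}\le C\|\bv_1-\bv_2\|_{L^4_\sigma(L^3)}\|\nabla\theta_2\|_{L^2(Q)}\le C\sigma^{-1/2}\|\theta_1^*-\theta_2^*\|_{L^2_\sigma(L^2)}.
\end{equation}
So $\theta^*\mapsto\theta$ is a contraction of $\mathcal B$ for large $\sigma$. By Lemma \ref{lem:apriori} the temperature of any solution lies in $\mathcal B$. Hence $(\bv,\theta)$ exists and is unique.

Under (B), $\theta-\theta^r$ stays in a fixed bounded interval. In both cases we may therefore argue with $\mathsf D'$ and $\mathsf L'$ bounded, so that $D,L\in L^\infty(L^2)$.

\emph{Species.} Given $\bu^*\in L^2(H^1)^5$, replace $\psi_N(u^1)$ and $\psi_F(u^2)$ in \eqref{eq:A} by $\psi_N(u^{1*})$ and $\psi_F(u^{2*})$. As observed in \cite{FMA}, the resulting system is triangular in the order $3,2,4,1,5$. Each equation is a generic problem with $\beta=0$.

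For $i=3,2,4$ both $c$ and $f$ are bounded in $L^\infty(L^2)$, so \eqref{eq:i2} bounds $u^i$ in $L^\infty(L^6)$. For $i=1,5$ we then have $c=0$ and $f$ bounded in $L^\infty(L^{3/2})$, so \eqref{eq:i3} applies. These bounds, and the bounds in $\E$, do not depend on $\bu^*$, because $|\psi_N|,|\psi_F|\le1$.

Let $\delta>0$ and $i\in\{2,3\}$. Split $u^{0,i}$ into a bounded function and a function of $L^6$ norm at most $\delta$, and assign $b$ and $f$ to the bounded part. By linearity, \eqref{eq:i1} and \eqref{eq:i2}, $u^i$ is the sum of a function bounded by $C_\delta$ and a function of norm at most $C\delta$ in $L^\infty(L^6)$. Thus the coefficient
\[
k_{\theta,\bu}=(1+|\theta-\theta^r|)(1+|u^2|+|u^3|)
\]
satisfies $\|k_{\theta,\bu}\,y\|_{6/5}\le C\delta\|y\|_6+C_\delta\|y\|_3$ for a.e.\ $t$. By \eqref{eq:X},
\begin{equation}\label{eq:crit}
\|k_{\theta,\bu}\,y\|_{L^2_\sigma(L^{6/5})}\le\big(C\delta+C_\delta\sigma^{-1/4}\big)\tn y .
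\end{equation}
For two inputs $\bu_1^*,\bu_2^*$, the modified reaction terms differ by at most $Ck_{\theta,\bu_2}(|\bu_1-\bu_2|+|\bu_1^*-\bu_2^*|)$. We treat this difference as a source and use \eqref{eq:energy} with $c=0$:
\[
\tn{\bu_1-\bu_2}\le\big(C\delta+C_\delta\sigma^{-1/4}\big)\big(\tn{\bu_1-\bu_2}+\tn{\bu_1^*-\bu_2^*}\big).
\]
Choose $\delta$ small and then $\sigma$ large. The map $\bu^*\mapsto\bu$ becomes a contraction of $L^2(H^1)^5$. By the uniqueness in Lemma \ref{lem:gen}, its fixed points are exactly the solutions of \eqref{eq:u}.
\end{proof}

\begin{remark}
If $D,L\ge0$ and $u^{0,1},\dots,u^{0,4}\ge0$, then $u^1,\dots,u^4\ge0$. Apply Lemma \ref{lem:comp} to $-u^i$ in the order $3,2,4,1$. For $i=3,2,4$ one has $A^i\ge c\,u^i$ with some $c\in L^\infty(L^2)$, and then $A^1\ge0$ where $u^1<0$.
\end{remark}

For the control problem we need stability under errors in the equations. Let
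\[
\mathcal Q=\{q\in L^2(V):q\in L^4(\Sigma_S)\},\qquad\mathcal Z=L^2(\bV_2')\times\mathcal Q'\times L^2(V')^5 .
\]
These spaces are reflexive, and $\mathcal Q'=L^2(V')+L^{4/3}(\Sigma_S)$. For $r=(r_1,r_2,r_3)\in\mathcal Z$ put
\[
\mathcal N_\bv(r)=\|r_1\|_{*,\bv}+\|r_2\|_{\mathcal Q'}+\|r_3\|_{L^2(V')}.
\]
An \emph{approximate state} with residuals $r\in\mathcal Z$ and $\mathbf d\in H^{1/4}(0,T)^{6N}$ is a triple satisfying Definition \ref{def:sol} after two changes. The terms $r_1,r_2,r_3$ are added to the right sides of the three systems, and $\mathbf d$ is added to the six terms $b$.

\begin{theorem}[Stability]\label{th:stab}
Assume (A) or (B). Let $(\bv,\theta,\bu)$ be the state for $\bg$, and let $(\tilde\bv,\tilde\theta,\tilde\bu)$ be an approximate state for $\tilde\bg$. Let $M$ bound $\|\bg\|_{H^1}$, $\|\tilde\bg\|_{H^1}$, $\|\tilde\bv\|_{\mathbf W}$, $\|\tilde\theta\|_\E$ and, in case (B), $\|\tilde\theta\|_{L^\infty(Q)}$. Then
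\[
\|\tilde\bv-\bv\|_\E+\|\tilde\theta-\theta\|_{L^2(L^3)}+\|\tilde\bu-\bu\|_\E\le C\big([\tilde\bg-\bg]+\mathcal N_{\tilde\bv}(r)+\|\mathbf d\|_{H^{1/4}}\big),
\]
with $C$ depending only on $M$ and the data. In particular, in these norms the state is a Lipschitz function of the control on bounded subsets of $\mathcal H$.
\end{theorem}

\begin{proof}
Write $r_2=r_2'+r_2''$ with $r_2'\in L^2(V')$ and $r_2''\in L^{4/3}(\Sigma_S)$, both of norm at most $C\|r_2\|_{\mathcal Q'}$. Let $\theta_1$ solve the temperature problem with drift $\bv$, source $r_2'$ and the perturbed term $b$. Lemma \ref{lem:gen} gives $\|\theta_1-\theta\|_\E\le C(\|r_2\|_{\mathcal Q'}+\|\mathbf d\|_{H^{1/4}})$. Lemma \ref{lem:comp} applies to $\pm(\tilde\theta-\theta_1)$ with $F_0=|\tilde\bv-\bv||\nabla\tilde\theta|$ and $F_1=1_{\Gamma_S}|r_2''|$. As in \eqref{eq:contr},
\[
\|\tilde\theta-\theta\|_{L^2_\sigma(L^3)}\le C\|\tilde\bv-\bv\|_{L^4_\sigma(L^3)}+C\big(\|r_2\|_{\mathcal Q'}+\|\mathbf d\|_{H^{1/4}}\big).
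\]
Together with \eqref{eq:flow} for large $\sigma$, this bounds the first two terms.

Each component of $\tilde\bu-\bu$ solves a generic problem with drift $\tilde\bv$, with $c=0$, $\beta=0$, zero initial value and $b$ given by $\mathbf d$. The source is
\[
\mathbf A(\tilde\theta,\tilde\bu)-\mathbf A(\theta,\bu)-(\tilde\bv-\bv)\cdot\nabla\bu+r_3 .
\]
We have
\[
|\mathbf A(\tilde\theta,\tilde\bu)-\mathbf A(\theta,\bu)|\le Ck_{\tilde\theta,\bu}\,|\tilde\bu-\bu|+C|\tilde\theta-\theta|\,(|u^2|+|u^4|).
\]
The last term has norm at most $C\|\tilde\theta-\theta\|_{L^2(L^3)}$ in $L^2(Q)$. Integration by parts gives
\[
\|(\tilde\bv-\bv)\cdot\nabla u^i\|_{V'}\le C\|\tilde\bv-\bv\|_6\|u^i\|_3+C|\tilde\bg-\bg|\,\|u^i\|_{H^1},
\]
and Theorem \ref{th:state} controls the factors involving $u^i$. Finally, \eqref{eq:crit} remains valid for $k_{\tilde\theta,\bu}$, since its proof uses only the $L^\infty(L^2)$ norm of the first factor. We apply \eqref{eq:energy} and absorb the term containing $k_{\tilde\theta,\bu}$. This bounds $\tn{\tilde\bu-\bu}$, hence the whole source in $L^2(V')$, and hence $\|\tilde\bu-\bu\|_\E$.
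\end{proof}

\section{Mathematical analysis of the optimal control problem}

By Theorem \ref{th:state}, $G(\bg)(t)=\langle u^5(t)\rangle$ defines a map $G:\mathcal H\to C[0,T]$. By Theorem \ref{th:stab},
\begin{equation}\label{eq:G}
\|G(\tilde\bg)-G(\bg)\|_\infty\le C\|\tilde\bg-\bg\|_\infty^{1/2}\qquad\forall\bg,\tilde\bg\in\Uad .
\end{equation}
For $\gamma\in C[0,T]$ and $\delta\in\R$ put
\[
\Psi(\gamma)=\max_{t\in[0,T]}\max\{\gamma(t)-\lambda^M,\lambda^m-\gamma(t)\},\qquad\val(\delta)=\inf\{J(\bg):\bg\in\Uad,\ \Psi(G(\bg))\le\delta\}.
\]
The function $\Psi$ is convex and $1$-Lipschitz. The function $\val$ is nonincreasing, and $\val(\delta)$ is the value of $(\mathcal P)$ for the bounds $\lambda^m-\delta$ and $\lambda^M+\delta$.

\begin{theorem}[Existence of an optimal control]\label{th:opt}
Assume (A) or (B). Problem $(\mathcal P)$ has a solution if and only if some $\bg\in\Uad$ satisfies the oxygen constraint.
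\end{theorem}

\begin{proof}
The condition is clearly necessary. If it holds, take a minimizing sequence. A subsequence converges weakly in $\mathcal H$, and hence uniformly, to some $\bg\in\Uad$. By \eqref{eq:G}, $\Psi(G(\bg))\le0$. Since $J$ is weakly lower semicontinuous, $\bg$ is optimal.
\end{proof}

The next result describes the dependence on the pipes. It applies to $d\kappa_n^k(r)=\rho_{\epsilon_n}(r-\epsilon_n)\,dr$ with $\epsilon_n\to0$, where the limit is the model without delay.

\begin{theorem}[Convergence of the residence times]\label{th:limit}
Assume (B) and $\|\varphi^k\|_\infty\le1$ for all $k$. Let the probability measures $\kappa_n^k$ converge weakly to $\kappa^k$, and let $G_n$ and $(\mathcal P_n)$ be the corresponding maps and problems. Then $G_n\to G$ in $C[0,T]$, uniformly on $\Uad$.

If moreover $\val$ is finite and continuous at $0$, then $(\mathcal P_n)$ has solutions for large $n$. Every sequence of such solutions has a subsequence converging strongly in $\mathcal H$ to a solution of $(\mathcal P)$.
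\end{theorem}

\begin{proof}
We can take $\tau=0$ in Lemma \ref{lem:apriori}. The other estimates of Section 3 use only that the $\kappa^k$ are probability measures. So all constants are uniform in $n$.

Fix $\bg$. Its state for $\kappa$ is an approximate state for $\kappa_n$ with $r=0$. For $y\in\{\theta,u^1,\dots,u^5\}$ the boundary residual is
\[
(\kappa^k-\kappa_n^k)*m_ky+(\kappa^k-\kappa_n^k)\big((t,t+T]\big)\,m_ky^0 .
\]
Since $m_ky\in H^{1/4}(0,T)$, the first term tends to $0$ in $H^{1/4}(0,T)$ by dominated convergence of Fourier transforms. The second has uniformly bounded variation and tends to $0$ a.e., so it also tends to $0$ in $H^{1/4}(0,T)$. Theorem \ref{th:stab} gives $G_n(\bg)\to G(\bg)$. The set $\Uad$ is compact for the supremum norm, and \eqref{eq:G} is uniform in $n$. Hence $\delta_n=\sup_{\Uad}\|G_n-G\|_\infty\to0$.

It follows that $\val(\delta_n)\le\inf(\mathcal P_n)\le\val(-\delta_n)$, so $\inf(\mathcal P_n)\to\val(0)$. By Theorem \ref{th:opt}, solutions $\bg_n$ exist for large $n$. Any weak limit $\bg$ of a subsequence is feasible for $(\mathcal P)$, and $J(\bg)\le\lim J(\bg_n)=\val(0)$. Thus $\bg$ is optimal and the norms converge, which makes the convergence strong.
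\end{proof}

\section{Optimality system for the control problem}

Let $\bar\bg\in\Uad$ have the state $(\bv,\theta,\bu)$. We first define the variations. Let
\[
\mathcal T=\Big\{\eta+\sum_k\Phi^k\,\kappa^k*m_k\eta:\ \eta\in C^1([0,T];V\cap L^\infty(\Omega)),\ \eta(0)=0\Big\}.
\]
Its elements are bounded, Lipschitz in time with values in $H^1(\Omega)$, and zero at $t=0$. They satisfy \eqref{eq:rec} with $b=0$, because $m\Phi^k=0$. A \emph{variation in the direction} $\bh\in\mathcal H$ is a triple $Y=(\bZ,\vartheta,\mathbf y)$ with
\[
\bZ=\bz+\bze_\bh,\qquad\bz\in C^1([0,T];\bV_6),\quad\bz(0)=0,\qquad\vartheta\in\mathcal T,\quad\mathbf y\in\mathcal T^5 .
\]
For $P=(\bw,q,\mathbf p)\in\mathcal Z'=L^2(\bV_2)\times\mathcal Q\times L^2(V)^5$ define
\begin{align*}
\langle\mathcal LY,P\rangle={}&\int_0^T\Big[(\partial_t\bZ+\nabla\bZ\,\bv+\nabla\bv\,\bZ-\alpha^0\vartheta\mathbf a_g,\bw)+\big(\Xi'(e(\bv))e(\bZ),e(\bw)\big)\Big]dt\\
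&+\int_0^T\Big[(\partial_t\vartheta+\bv\cdot\nabla\vartheta+\bZ\cdot\nabla\theta,q)+K(\nabla\vartheta,\nabla q)+\int_{\partial\Omega}\beta'(\theta)\vartheta q\,d\gamma\Big]dt\\
&+\sum_{i=1}^5\int_0^T\Big[(\partial_ty^i+\bv\cdot\nabla y^i+\bZ\cdot\nabla u^i,p^i)+\mu^i(\nabla y^i,\nabla p^i)\Big]dt\\
&-\int_0^T\big(\partial_\theta\mathbf A(\theta,\bu)\,\vartheta+\partial_\bu\mathbf A(\theta,\bu)\,\mathbf y,\mathbf p\big)\,dt .
\end{align*}
This defines $\mathcal LY\in\mathcal Z$. Indeed, $\bZ,\vartheta,\mathbf y$ are bounded, $\Xi'(e(\bv))e(\bZ)\in L^\infty(L^2)$ and $|\theta|^3\in L^{5/3}(\Sigma_S)$. Moreover $\mathbf A$ is $C^1$ in $(\theta,\bu)$, and within distance one of the state its derivatives are bounded by
\begin{equation}\label{eq:dom}
C(1+|\theta-\theta^r|)(1+|u^2|+|u^3|+|u^4|)\in L^\infty(L^{3/2}).
\end{equation}

\begin{theorem}[First-order optimality system]\label{th:kkt}
Assume (A) or (B), and let $\bar\bg$ be a local solution of $(\mathcal P)$ in the norm of $\mathcal H$. There exist $\lambda_0\ge0$, nonnegative measures $\varpi^+,\varpi^-$ on $[0,T]$ and an adjoint state $P=(\bw,q,\mathbf p)\in\mathcal Z'$ with the following properties, where $\varpi=\varpi^+-\varpi^-$.
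\begin{itemize}
\item[(i)] $\varpi^+$ is supported in $\{G(\bar\bg)=\lambda^M\}$, $\varpi^-$ is supported in $\{G(\bar\bg)=\lambda^m\}$, and $\lambda_0+\|\varpi\|=1$.
\item[(ii)] $\|P\|_{\mathcal Z'}+\|\bw\|_{L^\infty(L^2)}+\big\||e(\bv)|^{1/2}e(\bw)\big\|_{L^2(Q)}\le C\|\varpi\|$.
\item[(iii)] For every variation $Y$ in the direction $0$, the adjoint equation
\[
\langle\mathcal LY,P\rangle=\int_{[0,T]}\langle y^5\rangle\,d\varpi
\]
holds.
\item[(iv)] For every $\bh\in\Uad-\bar\bg$,
\[
\lambda_0(\bar\bg,\bh)_{H^1}\ge\sum_{k=1}^N\int_0^T\big[(h^k)'\,(\bze^k,\bw)+h^k\pi^k\big]dt,
\]
where $\pi^k\in L^1(0,T)$ is given by
\[
\pi^k=\big(\Xi'(e(\bv))e(\bze^k),e(\bw)\big)+(\nabla\bze^k\,\bv+\nabla\bv\,\bze^k,\bw)+(\bze^k\cdot\nabla\theta,q)+\sum_{i=1}^5(\bze^k\cdot\nabla u^i,p^i).
\]
\end{itemize}
One can take $\lambda_0>0$ if $\bar\bg$ is a global solution and $(\mathcal P)$ is calm, that is, $\val(\delta)\ge\val(0)-\Lambda\delta$ for some $\Lambda>0$ and all small $\delta>0$. Whenever $\lambda_0>0$, we have $\bar\bg\in C^1([0,T])^N$ and $\bar\bg'(T)=0$.
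\end{theorem}

\begin{proof}
\emph{A primal inequality.} Let $\mathcal Y$ be the convex set of pairs $(\bh,Y)$ with $\bh\in\Uad-\bar\bg$ and $Y$ a variation in the direction $\bh$. Fix such a pair. For small $\rho>0$, the triple $(\bv,\theta,\bu)+\rho Y$ is an approximate state for $\bar\bg+\rho\bh$, with $\mathbf d=0$ and
\[
r=\rho\,\mathcal LY+o(\rho)\quad\text{in }\mathcal Z .
\]
We check the remainders term by term.
\begin{itemize}
\item Those of the convective terms are $O(\rho^2)$ in $L^2(Q)$.
\item As $\Xi'$ is Lipschitz, that of the stress is at most $C\rho^2|e(\bZ)|^2$, and $|e(\bZ)|^2\in L^2(Q)$.
\item That of the radiation term is $O(\rho^2)(1+\theta^2)$, and $\theta^2\in L^{4/3}(\Sigma_S)$.
\item That of $\mathbf A$ is $o(\rho)$ in $L^2(L^{6/5})$, by \eqref{eq:dom} and dominated convergence.
\end{itemize}
Dominated convergence, applied to each representation $(\mathbf f,\mathbf S)$, also shows that
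\[
\limsup_{\rho\to0}\mathcal N_{\bv+\rho\bZ}(\mathcal LY)\le\mathcal N_\bv(\mathcal LY).
\]

Now compare this approximate state with the exact state for the same control $\bar\bg+\rho\bh$. For small $\rho$, Theorem \ref{th:stab} applies with an $M$ that does not depend on $(\bh,Y)$. So there is a constant $C_*$, independent of $(\bh,Y)$, such that
\[
\|G(\bar\bg+\rho\bh)-G(\bar\bg)-\rho\langle y^5\rangle\|_\infty\le\rho\,C_*\mathcal N_\bv(\mathcal LY)+o(\rho).
\]
Since $\Psi$ is convex and $1$-Lipschitz, and $\Psi(G(\bar\bg))\le0$,
\begin{equation}\label{eq:Pi}
\Psi(G(\bar\bg+\rho\bh))\le\rho\,\Pi(Y)+o(\rho),\qquad\Pi(Y)=\Psi\big(G(\bar\bg)+\langle y^5\rangle\big)+C_*\mathcal N_\bv(\mathcal LY).
\end{equation}
By local optimality, $(\bar\bg,\bh)_{H^1}$ and $\Pi(Y)$ cannot both be negative. Thus, with $\lambda_*=0$,
\begin{equation}\label{eq:primal}
\max_{\lambda_*\le\lambda_0\le1}\big[\lambda_0(\bar\bg,\bh)_{H^1}+(1-\lambda_0)\Pi(Y)\big]\ge0\qquad\forall(\bh,Y)\in\mathcal Y .
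\end{equation}
For a global solution of a calm problem we have $J(\bar\bg+\rho\bh)\ge J(\bar\bg)-\Lambda\Psi(G(\bar\bg+\rho\bh))^+$ for small $\rho$. Then \eqref{eq:Pi} gives $(\bar\bg,\bh)_{H^1}+\Lambda\Pi(Y)^+\ge0$, so \eqref{eq:primal} holds with $\lambda_*=1/(1+\Lambda)$.

\emph{Multipliers.} Let $\mathcal K$ be the set of all $(\lambda_0,\varpi^+,\varpi^-,P)$ with $\lambda_*\le\lambda_0\le1$, $\varpi^\pm\ge0$, $\|\varpi^+\|+\|\varpi^-\|=1-\lambda_0$ and
\begin{equation}\label{eq:P}
|\langle r,P\rangle|\le C_*(1-\lambda_0)\,\mathcal N_\bv(r)\qquad\forall r\in\mathcal Z .
\end{equation}
This set is convex and weakly-$*$ compact. On $\mathcal Y\times\mathcal K$ consider
\begin{multline*}
\mathcal F=\lambda_0(\bar\bg,\bh)_{H^1}+\int\big(G(\bar\bg)+\langle y^5\rangle-\lambda^M\big)d\varpi^+\\
+\int\big(\lambda^m-G(\bar\bg)-\langle y^5\rangle\big)d\varpi^--\langle\mathcal LY,P\rangle .
\end{multline*}
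By the Hahn--Banach theorem, $\max_{\mathcal K}\mathcal F$ is the left side of \eqref{eq:primal}. The function $\mathcal F$ is affine in each of its two arguments and continuous on the compact convex set $\mathcal K$. For such a function the minimax theorem \cite{Sion} gives $\max_{\mathcal K}\inf_{\mathcal Y}\mathcal F=\inf_{\mathcal Y}\max_{\mathcal K}\mathcal F$. So one element of $\mathcal K$ makes $\mathcal F\ge0$ on all of $\mathcal Y$.

The choice $(\bh,Y)=0$ gives the support conditions. The two supports are disjoint, so (i) follows. We are left with
\[
\lambda_0(\bar\bg,\bh)_{H^1}+\int\langle y^5\rangle\,d\varpi\ge\langle\mathcal LY,P\rangle\qquad\forall(\bh,Y)\in\mathcal Y .
\]
The variations in the direction $0$ form a linear space, which gives (iii). The choice $Y=(\bze_\bh,0,0)$ gives (iv). In (ii), the first bound is immediate from \eqref{eq:P}. The other two follow from \eqref{eq:P} by duality, taking $r_1$ represented by $(\mathbf f,0)$ and by $(0,\mathbf S)$.

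\emph{Regularity of the control.} In (iii) take $Y=(\psi(t)\bet,0,0)$ with $\bet\in\bV_6$, $\psi\in C^1[0,T]$ and $\psi(0)=0$. This shows that $(\bet,\bw(\cdot))$ belongs to $W^{1,1}(0,T)$ and vanishes at $T$. The space $\bV_6$ is dense in $\bV_2$ \cite[Chapter I, Theorem 1.6]{Tem}, and $\bw\in L^\infty(L^2)$. So $\bw$ is weakly continuous in $L^2(\Omega)^3$, with $\bw(T)=0$.

The set $\Uad$ is a product of balls. Hence (iv) provides numbers $\lambda_k\ge\lambda_0$ such that
\[
\lambda_k(\bar g^k,h)_{H^1}=\int_0^T\big[h'\,(\bze^k,\bw)+h\,\pi^k\big]dt\qquad\forall h\in H^1(0,T),\ h(0)=0 .
\]
Equivalently,
\[
\lambda_k(\bar g^k)'(t)=(\bze^k,\bw(t))+\int_t^T\big(\pi^k-\lambda_k\bar g^k\big)\,dt' .
\]
The right side is continuous and vanishes at $T$. If $\lambda_0>0$, then $\lambda_k>0$, and the last claim follows.
\end{proof}

\begin{remark}
The monotone function $\val$ is differentiable almost everywhere on the interval where it is finite. So, for almost every $\delta>(\lambda^m-\lambda^M)/2$ for which the bounds $\lambda^m-\delta$, $\lambda^M+\delta$ are feasible, the corresponding problem is calm. All its global solutions then satisfy Theorem \ref{th:kkt} with $\lambda_0>0$ and are of class $C^1$.
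\end{remark}

\begin{remark}
Condition (iii) is the weak form of the backward system
\begin{align*}
&-\partial_t\bw-\nabla\bw\,\bv+\nabla\bv^t\bw-\operatorname{div}\big(\Xi'(e(\bv))e(\bw)\big)+\nabla\tilde p=-q\nabla\theta-\sum_ip^i\nabla u^i,\qquad\nabla\cdot\bw=0,\\
&-\partial_tq-\bv\cdot\nabla q-K\Delta q=\alpha^0\mathbf a_g\cdot\bw+\partial_\theta\mathbf A\cdot\mathbf p,\\
&-\partial_tp^i-\bv\cdot\nabla p^i-\mu^i\Delta p^i=\partial_{u^i}\mathbf A\cdot\mathbf p+\delta_{i5}\,|\Omega_C|^{-1}1_{\Omega_C}\,\varpi,
\end{align*}
with zero values after time $T$, $\bw=0$ on $\partial\Omega$ and $q=p^i=0$ on $\Gamma_T$. On $\partial\Omega\setminus\Gamma_T$ the condition for $q$ reads formally
\[
K\partial_\bn q+\big(\bv\cdot\bn+\beta'(\theta)\big)q=-\sum_k\frac{1_{C^k}}{|C^k|}\int_{[0,T-t]}\int_{T^k}\varphi^kK\partial_\bn q(t+r)\,d\gamma\,d\kappa^k(r),
\]
and likewise for $p^i$, with $\mu^i$ in place of $K$ and without $\beta'$. This is the continuous counterpart of the discrete adjoint system in \cite[Section 5]{FMA}. We do not claim that the adjoint state or the optimal control is unique, or that the control-to-state map is differentiable.
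\end{remark}

\end{document}
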